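# THE CURSE OF MULTIAGENCY IN DEC-POMDPS: A TRICHOTOMY OF SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines when a locally optimal policy of a Decentralized Partially Observable Markov Decision Process (DEC-POMDP) can be learned efficiently by agents with full memory. Fix any finite, weakly revealing sensor consisting of a public signal and conditionally independent private signals. Let $N$ bound the number of agents, the number of actions, the horizon and the inverse accuracy. We prove that the minimax number of episodes is $N^{O(1)}$, $N^{\Theta(\log N)}$ or $2^{N^{\Theta(1)}}$, and we give an explicit criterion on the sensor that decides which. The complexity is polynomial exactly when (1) the agents' observations always carry the same evidence about the state, or (2) every state has a positive chance of becoming common knowledge. All three regimes occur with two states. If there is no public signal, every imperfect sensor falls in the hardest regime.

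## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning, $n$ agents with $A$ actions each have $A^n$ joint actions, and finding a global optimum can require trying all of them. A natural weaker goal is a **local optimum**, or Nash equilibrium: a joint policy that no single agent can improve. When the state is observed, a local optimum can be learned from polynomially many episodes (Song et al., 2022).

Much less is known under partial observability. The manuscript *Provable Learning for DEC-POMDPs: Factored Models and Memoryless Agents*, cited below as [PL], obtains polynomial guarantees by restricting either the dynamics or the agents' memory. It asks whether the curse of multiagency can be overcome with full memory and unrestricted dynamics, and which other assumptions permit efficient learning.

We answer these questions sensor by sensor. As an example, take two states, and let each agent privately see the state flipped with probability $0.01$. Add a public alarm that announces state $s$ with probability $\rho_s<1$ and is otherwise silent. Our results give the following costs.

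| Alarm | Episodes needed for a local optimum |
|---|---|
| $\rho_0>0$ and $\rho_1>0$ | $N^{O(1)}$ |
| exactly one of $\rho_0,\rho_1$ is positive | $N^{\Theta(\log N)}$ |
| $\rho_0=\rho_1=0$ | $2^{N^{\Theta(1)}}$ |

Each agent estimates the state accurately in all three rows. The rows differ in how long the system can run before the state becomes common knowledge, and in how much can happen meanwhile.

**Our Contribution**:

1. We classify all finite weakly revealing public–private sensors into three complexity classes (Theorem 3.1).
2. For the two polynomial cases, we give learners that compete with full-memory deviations and need no assumption on the transitions.
3. We identify a quasi-polynomial class and match its exponent up to a constant.
4. We show that no polynomial learner exists for the general full-memory problem of [PL] (Corollary 3.1 and Remark 3.1).

## 2 RELATED WORK

**Learning Markov Games** With observed states, Song et al. (2022) and Jin et al. (2021) learn correlated equilibria without dependence on $A^n$. The former also learn Nash equilibria of potential games by coordinate ascent. Foster et al. (2023) prove exponential lower bounds for sparse equilibria of general-sum games, starting from the hardness of one-step Nash equilibria. That source of hardness is absent in cooperative games.

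**Learning under Partial Observability** Liu et al. (2022) learn equilibria of weakly revealing games at a cost polynomial in the joint action and observation spaces. Liu and Zhang (2023) obtain bounds quasi-polynomial in those spaces under information sharing. Jordan and Kamgarpour (2026) avoid exponential dependence on $n$ under decoupled dynamics, filter stability and a coverage condition. The closest work is [PL], which treats factored dynamics and memoryless policies.

**Earlier Ideas** The importance of common knowledge and higher-order beliefs goes back to Aumann (1976), Townsend (1983) and Rubinstein (1989). Our lower bound elicits beliefs with scoring rules (Brier, 1950), in the spirit of Crémer and McLean (1988). It also uses projective contraction of filters (Atar and Zeitouni, 1997) and the idea of spread-spectrum coding. Our upper bounds use optimism as in R-max (Brafman and Tennenholtz, 2002) and action generation as in the double oracle method (McMahan et al., 2003).

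## 3 PROBLEM FORMULATION

### 3.1 Preliminary

**Sensor:** Let $\mathcal S$ be a set of $S$ states. In state $s$, a public signal $c\sim Q(\cdot\mid s)$ is drawn. Each agent then independently draws a private signal $x\sim W(\cdot\mid s,c)$ and observes $o=(c,x)$. The set $\mathcal O$ of possible observations is finite. Put
$$P_s(o)=Q(c\mid s)W(x\mid s,c).$$
A pair $z=(s,c)$ with $Q(c\mid s)>0$ is a *context* of $s$. We write $W_z$ for the law of one agent's observation in context $z$, and call the points of its support the *observations of $z$*.

**Assumption 3.1.** *The vectors $P_s$, $s\in\mathcal S$, are linearly independent.*

For a fixed sensor, this is the weakly revealing condition of [PL]. All constants below, including exponents, depend only on the sensor.

**DEC-POMDP:** There are $n$ agents with at most $A$ actions each, a horizon $H$, an initial distribution, transition kernels $\mathbb T_h(\cdot\mid s,\mathbf a)$ and team rewards $r_h(s,c,\mathbf a)\in[0,1]$. A policy $\pi_i$ maps a private random seed and agent $i$'s observations so far to an action. These inputs determine her past actions as well. Rewards are not inputs to policies. The expected total reward is $V(\pi)$.

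**Definition 3.1** (Local Optimality). *A product policy $\pi$ is an $\epsilon$-local optimum if $V(\pi_i',\pi_{-i})\le V(\pi)+\epsilon$ for all $i$ and $\pi_i'$.*

**Learning Target:** The learner knows everything except $\mathbb T$. It controls all agents and sees all observations. Let $K(N)$ be the least number of episodes with which it can output a $1/N$-local optimum, with probability at least $2/3$, in every model with $n,A,H\le N$. Computation is unrestricted.

**Reduced Sensors:** Merge observations that have the same public signal and proportional likelihood vectors $(P_s(o))_s$. Given the merged observation, the discarded detail is independent of everything else, so it amounts to private randomization. Merging therefore preserves $K(N)$ and Assumption 3.1. We assume from now on that it has been done.

### 3.2 Classification of Sensors

**Definition 3.2.**

- *An observation $o$ is **ambiguous** if $P_s(o)>0$ for at least two states.*
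- *A context is **exposed** if none of its observations is ambiguous.*
- *A context is **noisy** if it has at least two observations.*
- *A state is **hidden** if none of its contexts is exposed.*

*Let $\nu$ be the total number of contexts of hidden states.*

Each agent can tell from her own observation whether the context is exposed, and in that case the state is common knowledge. In a noisy context, two agents can receive different evidence about the state. Because the sensor is reduced, a noisy context is never exposed.

**Theorem 3.1** (Trichotomy). *Under Assumption 3.1,*
$$K(N)=\begin{cases}N^{O(1)} & \text{if no context is noisy, or } \nu=0,\\ N^{\Theta(\log N)} & \text{if some context is noisy and } \nu=1,\\ 2^{N^{\Theta(1)}} & \text{if some context is noisy and } \nu\ge 2.\end{cases}$$

**Corollary 3.1.** *Suppose there is no public signal. If the laws $P_s$ have pairwise disjoint supports, then $K(N)=N^{O(1)}$. Otherwise $K(N)=2^{N^{\Theta(1)}}$.*

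*Proof.* Disjoint supports give $\nu=0$. Two states with overlapping supports are both hidden. One of their contexts is noisy, since otherwise their laws would be the same point mass. $\square$

**Remark 3.1.** In [PL], rewards are functions of observations. The hard instances of Corollary 3.1 can be put in that form. Add an absorbing state with its own observation, enter it at step $h$ with probability $\lambda r_h$, and pay one agent for observing it at the end. The new value is $\lambda V\pm\lambda^2H^2$. For $\lambda=\epsilon/(4H^2)$, a $\lambda\epsilon/2$-local optimum of the new model is an $\epsilon$-local optimum of the old one.

## 4 LEARNING LOCAL OPTIMA

### 4.1 From Planning to Learning

A *planner* may query rows $\mathbb T_h(\cdot\mid s,\mathbf a)$ exactly. We require it to handle rewards in $[0,H]$ and zero rows, which end the episode.

**Lemma 4.1.** *Suppose a planner finds a $1/(2N)$-local optimum using $q$ queries, with failure probability at most $1/(10SH+10)$. Then $K(N)\le (q+1)N^{O(1)}$.*

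Querying every row gives $K(N)\le 2^{O(N\log N)}$ for every sensor.

### 4.2 Sensors without Noisy Contexts

**Algorithm Description:** Here all agents receive the same observation. The planner keeps a small set of joint actions and enlarges it by all single-agent changes. If this raises the attainable value, it keeps one representative of each approximate transition and reward table, and repeats.

**Theorem 4.1.** *If no context is noisy, then $K(N)=N^{O(1)}$.*

### 4.3 Sensors with $\nu\le1$

**Algorithm Description:** Agents discard their memory whenever the context is exposed. A *stretch* starts at an exposed context, or at the start of the episode, and runs until the next exposed context.

---

**Algorithm 1** Coordinate Ascent between Exposures, with accuracy $\epsilon'$

1. Process the pairs $(h,z)$ with $z$ exposed in decreasing order of $h$. Process the start of the episode last.
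2. For the current stretch, use the stored number $\hat V(h',z')$ as the payment for ending at $(h',z')$. Start from any deterministic joint policy.
3. For each agent, estimate the values of all her policies to accuracy $\epsilon'$, holding the others fixed.
4. If some agent has an estimated gain above $3\epsilon'$, make that change and return to line 3.
5. Otherwise store the policy and its estimated value $\hat V(h,z)$, and move to the next stretch.

---

**Technical Challenge and Insights:** A stretch can be long, and an agent has exponentially many histories in it. We therefore estimate one function per *context sequence*. With high probability, a stretch visits non-hidden states only $O(\log N)$ times. This leaves $N^{O(1)}$ relevant sequences if $\nu=0$, and $N^{O(\log N)}$ if $\nu=1$.

**Theorem 4.2.** *If $\nu=0$, then $K(N)=N^{O(1)}$. If $\nu=1$, then $K(N)=N^{O(\log N)}$.*

## 5 HARDNESS RESULTS

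**Theorem 5.1.** *Suppose some context is noisy. If $\nu=1$, then $K(N)\ge N^{\Omega(\log N)}$. If $\nu\ge2$, then $K(N)\ge2^{N^{\Omega(1)}}$. Both bounds hold even if the learner is shown the states.*

Together with Section 4, this proves Theorem 3.1.

**Construction:** A long random string $X$ is generated while no context is exposed. We force the agents to spell out $X$ with their last joint action. One agent who knows $X$ is then paid for predicting an unknown function of it.

**Technical Challenge and Insights:** The agents must retain $X$ in *every* approximate local optimum, although a state of constant size cannot store or check it. We use private noise to reward an agent for repeating her previous action.

Two auxiliary agents report their beliefs at steps $h$ and $h+1$. The difference of their reports has mean zero, but its values at the two steps are positively correlated. We multiply the first difference by an indicator of the earlier action and use it to tilt the transition. We multiply the second by an indicator of the later action and put it in the reward. By symmetry, only the product of these matching terms affects the value. Polynomially many such pairs can therefore use the same state without interference.

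**Ideal Process:** Fix a state $s_0$ and a context $z_*$ of $s_0$. Assume either that $z_*$ is noisy, or that its only observation is also an observation of a noisy context $z_{**}$. Time consists of at most $m$ blocks. Each block has $L=O(\log m)$ *listening* steps in state $s_0$, followed by one *marked* step. There are two ways to choose the marked states.

- *Without a sender*, they are independent with a given law $\tau$.
- *With a sender*, $z_*$ must be noisy and be the only context of $s_0$. The marked state is a given $s_1$ if one designated agent, the sender, saw $o_*$ at all $L$ listening steps of the block. Otherwise it is $s_0$. Here $o_*$ is an observation of $z_*$ specified in Appendix B.2.

A context path is *good* if all listening states are $s_0$, no context is exposed, and $z_*$ occurs among the listening steps of every block. A *record* names a marked step and an agent other than the sender. Actions are tuples, whose coordinates we call *fields*.

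**Proposition 5.1** (Recording). *Fix $\eta\ge m^{-O(1)}$ and $m^{O(1)}$ records, with $O(\log m)$ per agent. There is a DEC-POMDP with $n,A,H\le m^{O(1)}$ and one field per record, and there is $\epsilon_0\ge m^{-O(1)}$, such that every $\epsilon_0$-local optimum satisfies the following.*

1. *The law of contexts and observations is within $\eta$ of the ideal process in total variation.*
2. *In the ideal process, the probability that the path is good and some record's final field differs from its agent's observation at the named step is at most $\eta$.*

## 6 CONCLUSION AND DISCUSSION

**Conclusion and Summary**: For a fixed weakly revealing sensor, the complexity class of local optimality depends on whether a noisy context exists and on whether $\nu$ is zero, one or larger. Accurate individual observations do not suffice to avoid the curse of multiagency. A positive chance of publicly revealing each state does.

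**Open Directions**: We have not optimized the exponent in $2^{N^{\Omega(1)}}$, and we do not obtain the exact form $A^{\min\{n,H\}}$ suggested in [PL]. Our upper bounds assume a known sensor. The classification also leaves out sensors that vary across agents and private signals with unobserved correlated noise.

# Appendix

## A SUPPLEMENTARY DETAILS FOR SECTION 4

Throughout this appendix, $\epsilon=1/N$.

### A.1 Proof for Lemma 4.1

Assumption 3.1 provides bounded functions $u_s$ with $\mathbb E[u_s(o)\mid s']=\mathbf 1\{s=s'\}$. Thus the probability $d_h^\pi(s)$ of visiting $s$ at step $h$ can be estimated from one agent's observations.

Put $\beta=\epsilon/(12SH^2)$. We maintain a set $\mathcal K$ of pairs $(h,s)$, initially empty. Each pair in $\mathcal K$ has a stored policy that visits it with probability at least $\beta$. If we run that policy and play $\mathbf a$ at step $h$, then
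$$\mathbb E[u_s(o_h)u_{s'}(o_{h+1})]=d_h(s)\,\mathbb T_h(s'\mid s,\mathbf a).$$
By Hoeffding's inequality, $N^{O(1)}$ episodes per row estimate all rows over $\mathcal K$ to $\ell_1$ error $\epsilon/(16H^2)$ with high probability. The union bound over $HSA^n$ rows costs only a polynomial factor. We regard all estimates as drawn in advance, and run the episodes only for queried rows.

Let $M_{\mathcal K}$ be the model in which a pair outside $\mathcal K$ pays $H$ and ends the episode. Its value satisfies
$$V(\pi)\le V_{\mathcal K}(\pi)\le V(\pi)+H\sum_{(h,s)\notin\mathcal K}d_h^\pi(s).$$
Replacing rows by their estimates changes every value by at most $\epsilon/8$. Run the planner on the estimated model, call its output $\pi$, and estimate each $d_h^\pi(s)$ to accuracy $\beta$.

If a pair outside $\mathcal K$ has estimate at least $2\beta$, add it with stored policy $\pi$ and restart. This happens at most $SH$ times. Otherwise every unilateral deviation $\pi'$ satisfies
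$$V(\pi')\le V_{\mathcal K}(\pi')\le V_{\mathcal K}(\pi)+3\epsilon/4\le V(\pi)+\epsilon.$$
A union bound over the runs completes the proof. $\square$

### A.2 Proof for Theorem 4.1

All agents see the same observations, so any map from observation histories to joint actions is a decentralized policy. For a set $\mathcal B$ of joint actions, let $V^*(\mathcal B)$ be the best value of such a map with range in $\mathcal B$. Let $\mathcal B^+$ contain the joint actions that differ from a member of $\mathcal B$ in at most one coordinate.

Start with a singleton $\mathcal B$, and query all rows for $\mathcal B^+$. A unilateral deviation from a policy with range in $\mathcal B$ has range in $\mathcal B^+$. Hence, if $V^*(\mathcal B^+)\le V^*(\mathcal B)+\epsilon/2$, we may return a policy attaining $V^*(\mathcal B)$.

Otherwise, for each $h$, round the numbers $\mathbb T_h(s'\mid s,\mathbf a)$ and $r_h(s,c,\mathbf a)$ to a grid of mesh $N^{-C}$. There are constantly many such numbers, so the actions in $\mathcal B^+$ fall into $N^{O(1)}$ classes. Keep one representative per step and class. For large $C$, substituting representatives changes any value by at most $\epsilon/4$.

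The representatives form the next $\mathcal B$. Its size has a fixed polynomial bound, and $V^*$ has increased by at least $\epsilon/4$. Values lie in $[0,H^2]$, so there are polynomially many rounds and queries. Apply Lemma 4.1. $\square$

### A.3 Proof for Theorem 4.2

We first implement line 3 of Algorithm 1. Fix $i$ and $\pi_{-i}$. Let $e$ range over the nonempty initial segments of context sequences of the stretch. Let $Q(e)\le1$ be the product of the probabilities of its public signals, omitting a given starting context, and of the initial state if applicable. For an action sequence $a$ of agent $i$, put
$$F_e(a)=\mathbb E\Big[R\prod_t\mathbb T_t(s_{t+1}\mid s_t,a_t,\mathbf a_{-i,t})\Big].$$
Here $R$ is the payment at the last step of $e$, and the other agents' observations are drawn given $e$. Conditional independence gives
$$V(\pi_i,\pi_{-i})=\sum_e Q(e)\,\mathbb E\big[F_e(a^{\pi_i})\big],\tag{1}$$
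where $a^{\pi_i}$ is produced by $\pi_i$ from observations drawn given $e$.

Each visit to a non-hidden state ends the stretch with at least constant probability. For a suitable $k=O(\log (N/\epsilon'))$, we may therefore drop from (1) all sequences with more than $k$ such visits. This loses at most $\epsilon'/2$ for every policy. If $Z$ is the number of contexts, the number of remaining sequences is at most
$$\Lambda=\begin{cases}kZ^k&\text{if }\nu=0,\\ H(1+HZ)^k&\text{if }\nu=1.\end{cases}$$

For one sample of the other agents' observations, $HA$ queries determine the integrand of $F_e(a)$ for all $a$. By Hoeffding's inequality and a union bound over at most $A^H$ sequences, $\mathrm{poly}(N,\Lambda,1/\epsilon')$ samples estimate every $F_e(a)$ to accuracy $\epsilon'/(2\Lambda)$. Equation (1) then gives the values of all $\pi_i$ to accuracy $\epsilon'$.

Each change in line 4 raises the true value of the stretch by at least $\epsilon'$. So after polynomially many changes we have a $5\epsilon'$-local optimum of the stretch, with its value known to accuracy $\epsilon'$.

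Now concatenate the stored policies. After an exposure, the state is known and the other agents ignore the past. A deviator's earlier observations then act only as a private seed. By backward induction, the value from $(h,z)$ is within $(H-h+1)\epsilon'$ of $\hat V(h,z)$, and the value of any deviation is at most $\hat V(h,z)+6(H-h+1)\epsilon'$. The result is a $7(H+1)\epsilon'$-local optimum. Take $\epsilon'=\epsilon/(14(H+1))$ and apply Lemma 4.1. $\square$

## B SUPPLEMENTARY DETAILS FOR SECTION 5

### B.1 Conventions and a Forcing Lemma

We take $m$ large. Choosing $a\ll b$ means setting $a=(b/m)^C$ for a sufficiently large constant $C$. We make constantly many such choices, so all parameters are at least $m^{-O(1)}$. We allow rewards of absolute value $O(1)$, since they can be rescaled to $[0,1]$. Fields are ignored at steps where we do not mention them.

A *prescription* for an agent specifies some of her fields as functions of her history. It is *$\gamma$-dominant* if the following holds against all policies of the others. Conditional on any history at which her policy first departs from it, obeying it from then on gains at least $\gamma$. *Scripting* a prescription means building it into the model, so that only the other fields remain free.

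**Lemma B.1.**

*(a) A $\gamma$-dominant prescription remains $\gamma/2$-dominant if rewards change by at most $\xi$ and transition probabilities by factors in $[1-\xi,1+\xi]$, provided $\xi H^2/\gamma$ is below a small constant.*

*(b) Suppose each agent $i\in I$ has a $\gamma$-dominant prescription, with $\gamma\le1$. Suppose also that, for each $i\in I$, the actions of the other agents affect each transition probability by a factor of at most $1+1/H$. In an $\epsilon$-local optimum, each $i\in I$ departs with probability at most $\epsilon/\gamma$. The remaining fields form an $O(nH\epsilon/\gamma)$-local optimum of the scripted model.*

*Proof.* (a) Conditional probabilities of trajectories change by factors $1\pm O(\xi H)$. Conditional returns therefore change by $O(\xi H^2)$.

(b) The bound on departures follows by considering the deviation that obeys the prescription. Now let an agent $j$ deviate while obeying her own prescription, if she has one. The departure probability of any other $i\in I$ grows by at most a factor $(1+1/H)^H\le3$. Couple the original and scripted models until the first departure. Scripting changes both the equilibrium value and the value of this deviation by $O(nH\epsilon/\gamma)$. $\square$

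### B.2 Proof for Proposition 5.1

Choose
$$\eta\gg\theta\gg\kappa\gg w\gg p\gg\epsilon_0.$$
Call a positive quantity *moderate* if it is at least $(\theta/m)^{O(1)}$, with an exponent fixed before $\kappa$ is chosen. A positive constant raised to the power $O(L)$ is moderate.

**Step 1: The reference process.** Choose a law $\omega$ with full support on $\mathcal S\setminus\{s_0\}$, and put
$$\ell(o)=\sum_s\omega(s)P_s(o)/P_{s_0}(o).$$
The observations of $z_*$ have nonproportional likelihood vectors, so a generic $\omega$ makes $\ell$ injective on them. Let $o_*$ maximize $\ell$ among them.

Fix an injective $\phi:\mathcal S\to[0,1]$. Put $\phi_h=\phi$ at marked steps and $\phi_h(s)=\mathbf 1\{s\ne s_0\}$ at listening steps. Without a sender, set $\lambda=1/2$. With a sender, set $\lambda=1$ and
$$q=W_{z_*}(o_*)^L,\qquad \tau=(1-q)\delta_{s_0}+q\delta_{s_1}.$$
Define
$$\rho_h^0=\begin{cases}(1-\theta)\delta_{s_0}+\theta\omega&h\text{ listening},\\(1-\theta)\tau+\theta\,\mathrm{Unif}(\mathcal S)&h\text{ marked}.\end{cases}$$
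Call a step *weak* if it is marked or is the first of its block. Define
$$\rho_h^1=\begin{cases}\rho_h^0\cdot\big(1+\kappa(\phi_h-\mathbb E_{\rho_h^0}\phi_h)\big)&h\text{ weak},\\(1-\lambda)\delta_{s_0}+\lambda\omega&\text{otherwise}.\end{cases}$$
The initial law is $\rho_1^0$, and the transitions are
$$\mathbb T_h^0(\cdot\mid s)=(1-\phi_h(s))\rho_{h+1}^0+\phi_h(s)\rho_{h+1}^1.\tag{2}$$

**Step 2: The sender.** Skip this step if there is no sender. At the last listening step of each block, the sender chooses a bit $a$ and earns $a(\mathbf 1\{s\ne s_0\}-t)$. If the current state is $s_0$, we replace $\tau$ in the next transition by $\delta_{s_1}$ when $a=1$, and by $\delta_{s_0}$ when $a=0$.

To choose $t$, first set $\kappa=0$. Each block's listening steps are then independent of the past. Given observations $o_1,\dots,o_L$ of $z_*$, her odds against $s_0$ are
$$\sum_{j=1}^L\theta(1-\theta)^{j-1-L}\prod_{l=j}^L\ell(o_l).$$
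These odds are at most one. They are maximized by $(o_*,\dots,o_*)$, with a moderate gap that comes already from the term $j=1$. Her posterior takes at most $|\mathcal O|^L$ values over all observation strings. We can thus place $t$ in this gap at a moderate distance from all of them.

Prescribe $a=1$ exactly when this posterior exceeds $t$. The prescription is dominant with a moderate margin. Restoring $\kappa$ and adding the terms of Step 4 are perturbations covered by Lemma B.1(a). By Lemma B.1(b), we may script the sender.

Since $\lambda=1$, ending the listening steps in $s_0$ means that all of them were in $s_0$. On that event her bit is one with probability $q$, independently of the other agents' observations. So the states follow the Markov chain (2) after scripting.

With or without a sender, denote the resulting law by $\mathbb P^0$. It is within $O(H(\theta+\kappa))$ of the ideal process in total variation.

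**Step 3: Beliefs.** For an agent other than the sender, put $b_h=\mathbb E^0[\phi_h(s_h)\mid o_1,\dots,o_h]$. Let $e$ be the context path, and define
$$C_h(e)=\mathrm{Cov}^0(b_h,b_{h+1}\mid e).$$
For good $e$ and $h$ at or after the first marked step, define a path $e^h$ as follows. If $z_*$ is noisy, $e^h=e$. Otherwise, replace the last listening occurrence of $z_*$ at or before $h$ by $z_{**}$.

**Lemma B.2.**

*(a) The possible values of $b_h$ lie in at most $|\mathcal O|^{3(L+1)}$ intervals of length $O(\kappa^5)$.*

*(b) $C_h(e)\ge0$ for every path of positive probability. If $e$ is good, $C_h(e^h)/\kappa^4$ is moderate.*

*Proof.* (a) Take two histories that agree on the current block and the two preceding blocks. Suppose their beliefs differ by $\Delta$ just before a weak step. Their priors at that step then have ratio $1\pm O(\kappa\Delta)$ in every coordinate. Unnormalized filtering applies the same nonnegative matrices to both, so it preserves this ratio bound. All later beliefs therefore differ by $O(\kappa\Delta)$. The common part of the histories contains at least five weak steps, which proves the claim. In the first two blocks, there are at most $|\mathcal O|^{2(L+1)}$ histories.

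(b) By (2), $b_{h+1}=\Psi_o(b_h)$, where $o=o_{h+1}$ and $\Psi_o$ is a ratio of affine functions. Its denominator lies in $(0,1]$ on the relevant range. Dropping the index $h+1$, the numerator of its derivative is
$$\sum_{\phi(s)>\phi(s')}(\phi(s)-\phi(s'))P_s(o)P_{s'}(o)\big[\rho^1(s)\rho^0(s')-\rho^0(s)\rho^1(s')\big].\tag{3}$$
At a weak step, the bracket equals $\kappa\rho^0(s)\rho^0(s')(\phi(s)-\phi(s'))$. At any other step, $s'=s_0$ and it equals $(\lambda-\theta)\omega(s)$. Hence every $\Psi_o$ is nondecreasing.

Given $e$, the observation $o$ is independent of $b_h$. So $C_h\ge0$. Moreover, if the next context is $z$ and $\Psi_o$ has slope at least $\sigma$, then
$$C_h\ge W_z(o)\,\sigma\,\mathrm{Var}(b_h\mid e),\qquad \mathrm{Var}(b_{h+1}\mid e)\ge W_z(o)\,\sigma^2\,\mathrm{Var}(b_h\mid e).\tag{4}$$
On a good path, every context has an ambiguous observation. For that observation, (3) gives $\sigma=\Omega(\kappa\theta^2)$ at weak steps and $\sigma=\Omega(1)$ at other steps.

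Consider the last listening occurrence of $z_*$ in $e$ at or before $h$. In $e^h$, this step has two observations with different values of $\ell$. If it was replaced by $z_{**}$, one of these values is infinite. Earlier observations in the block have finite $\ell$, so the prior probability of $s\ne s_0$ lies in $[\theta/2,1/2]$. The belief at this step therefore has conditional variance $\Omega(\theta^2)$.

From that step to step $h+1$ there are $O(L)$ further steps, at most two of them weak. Iterating (4) proves the claim. $\square$

**Step 4: Relays.** Put $G=\lceil\kappa^{-9/2}\rceil$. By Lemma B.2(a), each interval $((j-1)/G,j/G)$ contains a point $t_{h,j}$ at distance at least $\kappa^5$ from all possible values of $b_h$.

Give each record $r$ a field $v_{r,h}\in\mathcal O$. For each $r$, each $u\in\mathcal O$, and each step $h<H$ from its marked step onward, add two new agents, called twin *relays*. At each step $l\in\{h,h+1\}$, each twin reports $g\in\{0,\dots,G\}$ and earns
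$$\frac wG\sum_{j\le g}\big(\phi_l(s_l)-t_{l,j}\big).$$
Prescribe $g=\#\{j:t_{l,j}<b_l\}$. Under $\mathbb P^0$, this is $w\kappa^5/G$-dominant, and $|g/G-b_l|\le1/G$. Let $d_{r,u,h}$ and $d'_{r,u,h}$ be the differences of the twins' reports at steps $h$ and $h+1$, divided by $G$.

Put
$$\psi(s)=2\cdot\mathbf 1\{s=s_0\}-1,\qquad \zeta_h=\mathbf 1\{s_{h+1}=s_0\}-\mathbb T_h^0(s_0\mid s_h),$$
where $\mathbb T_h^0$ includes the dependence on the sender's bit when there is one. Then $\zeta_h$ has conditional mean zero, and $\zeta_h\psi(s_{h+1})=|\zeta_h|$. We make three additions.

1. Multiply the transition probability at step $h$ by
$$1+p\,\zeta_h\sum_{r,u}d_{r,u,h}\mathbf 1\{v_{r,h}=u\}.\tag{5}$$
The rows still sum to one.

2. At step $h+1$, add the reward
$$p\,\psi(s_{h+1})\sum_{r,u}d'_{r,u,h}\mathbf 1\{v_{r,h+1}=u\}.\tag{6}$$

3. At the marked step $h_r$ of record $r$, let $B(u)$ be the posterior on states obtained from the prior $\rho^0_{h_r}$ and the observation $u$. If $v_{r,h_r}=u$, add the reward
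$$-p\big(\|B(u)-\delta_s\|_2^2+\mathbf 1\{\text{the public part of }u\text{ is not }c\}\big).\tag{7}$$

Distinct observations with the same public part have posteriors $B$ at distance $\Omega(\theta^2)$. Indeed, some $2\times2$ minor of their likelihood vectors is nonzero, and every prior entry is at least $\theta/S$. The agent's true posterior under $\mathbb P^0$ is within $O(\kappa)$ of $B(o_{h_r})$. Thus reporting $o_{h_r}$ maximizes (7) in conditional expectation, by a margin $p\gamma$ with $\gamma$ moderate.

Since $p\ll w$, Lemma B.1 lets us script all relays at once. The free fields of an $\epsilon_0$-local optimum then form a $p^2/G$-local optimum of the scripted model.

**Step 5: Exact cancellation.** The density of the scripted process with respect to $\mathbb P^0$ is the product of the factors (5). Multiply it by the total reward and expand.

Swapping the observation sequences of two twins preserves $\mathbb P^0$. It negates their $d$ and $d'$, and it leaves the sum of their scores and every other factor unchanged. Each $d$ occurs at most once in a term, and each $d'$ occurs only in (6). So a term involving either of them has expectation zero unless it involves both. Also,
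$$\mathbb E^0[d_{r,u,h}d'_{r,u,h}\mid e]=2C_h(e)+O(1/G).$$
Up to a constant, the value is therefore the $\mathbb P^0$-expectation of the rewards (7), plus
$$p^2\sum_r\sum_{h=h_r}^{H-1}\mathbb E^0\Big[|\zeta_h|\big(2C_h(e)+O(1/G)\big)\mathbf 1\{v_{r,h}=v_{r,h+1}\}\Big].$$

Consider the deviation that sets $v_{r,h}=o_{h_r}$ for all $h\ge h_r$. It gives
$$\gamma\,\mathbb P^0(v_{r,h_r}\ne o_{h_r})+\sum_h\mathbb E^0\big[|\zeta_h|C_h(e)\mathbf 1\{v_{r,h}\ne v_{r,h+1}\}\big]=O(H/G).\tag{8}$$
All terms on the left are nonnegative. On the paths $e^h$ we have $|\zeta_h|=\Omega(\theta)$. By Lemma B.2(b), the probability of such a path together with $v_{r,h}\ne v_{r,h+1}$ is at most $\kappa^{1/2}$ divided by a moderate quantity.

The same bound holds for good paths. This is immediate when $e^h=e$. Otherwise there is no sender, $\lambda=1/2$, and $\mathbb P^0(e^h)=\Omega(\theta)\mathbb P^0(e)$. Each observation history of the recording agent is, up to a constant factor, at least as likely given $e^h$ as given $e$. Finally, the map $e\mapsto e^h$ is injective, because the replaced step is the only listening step outside $s_0$.

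Sum over records and steps, and pass from $\mathbb P^0$ to the ideal process. This proves claim 2. Claim 1 follows from the bound on the sender's departures and from $p\ll\eta$. The numbers of agents, actions and steps are all polynomial in $m$. $\square$

### B.3 Proof for Theorem 5.1

Choose a hidden state $s_0$ by the following order of preference:

1. one that has a noisy context;
2. one that can emit an observation of a noisy context;
3. any hidden state.

We call the first two possibilities the *direct case* and the third the *remote case*. In the direct case, $s_0$ has a context $z_*$ to which Proposition 5.1 applies.

**Step 1: The random string.** There are $m$ marked steps. Put $k=\lceil\log m\rceil$. If $s_0$ has only one context, call it $z_0=(s_0,c_0)$. We choose the marked states and a context $z_1=(s_1,c_1)$ as follows.

| | Condition | Marked state | $z_1$ |
|---|---|---|---|
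| (A) | A hidden state $s_1$ has several contexts | $s_1$ | Any context of $s_1$ |
| (B) | $\nu\ge2$, not (A), $z_0$ not noisy | Uniform on $s_0$ and another hidden state $s_1$ | The context of $s_1$ |
| (C) | $\nu\ge2$, not (A), $z_0$ noisy | Sender with $L=1$ and another hidden state $s_1$ | The context of $s_1$ |
| (D) | $\nu=1$, $z_0$ noisy | Sender, with $L$ such that $q=\Theta(k/m)$ | $(s_1,c_0)$, where $P_{s_1}/P_{s_0}$ is nonconstant on the observations of $z_0$ |
| (E) | $\nu=1$, $z_0$ not noisy | $s_1$ with probability $q=k/m$, otherwise $s_0$ | Any noisy context |

The state $s_1$ in (D) exists because the sensor is reduced. In (B), no context of a hidden state is noisy, by the choice of $s_0$. Only (A), (B) and (E) arise in the remote case.

In each row, $z_1$ is not exposed, and $W_{z_1}$ differs from the law of every other possible marked context. In (B) and (C), this last fact uses Assumption 3.1.

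Let $X_j$ indicate that the $j$th marked context is $z_1$. One agent is the *predictor*: the sender if there is one, and a new agent otherwise. From her observations we define a string $\hat X$ and an event $E$. We also define a set $\mathcal D$ of strings.

- In (A)–(C), her observations determine $X$ in the ideal process. Let $\hat X$ be this function of them, let $E$ be the sure event, and put $\mathcal D=\{0,1\}^m$.
- In (D), $\hat X_j$ indicates that she saw $o_*$ at every listening step of block $j$. The event $E$ says that $\hat X$ has weight $k$ and that the $k$ corresponding marked steps have public signal $c_0$.
- In (E), let $o_0$ be the observation of $z_0$. Then $\hat X_j$ indicates that at the $j$th marked step she saw an observation of $z_1$ other than $o_0$. The event $E$ says that $\hat X$ has weight $k$ and that she saw $o_0$ at every other marked step.

In (D) and (E), $\mathcal D$ is the set of strings of weight $k$.

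In the ideal process, $E$ implies that no marked context is exposed. On $E$, we have $X=\hat X$ in (A)–(D) and $X\ge\hat X$ coordinatewise in (E). So on $E$, the condition $X\in\mathcal D$ is equivalent to $X=\hat X$.

Put $E^*=E\cap\{X=\hat X\}$ and $\delta=\mathbb P(E^*)$. In (D) and (E),
$$\delta\ge\binom mk\,\Omega(q)^k(1-q)^m\ge m^{-O(1)},$$
and $X$ is uniform on $\mathcal D$ given $E^*$. In (A)–(C), $\delta=1$ and the $X_j$ are independent bits with a constant mean in $(0,1)$. Thus, given $E^*$, each value of $X$ has probability at most $1/M$, where
$$M=2^{\Omega(m)}\ \text{ if }\nu\ge2,\qquad M=\binom mk=m^{\Omega(\log m)}\ \text{ if }\nu=1.\tag{9}$$

**Step 2: Forcing the string into the last action.**

**Lemma B.3.** *There are a model of size $m^{O(1)}$, a number $\epsilon_1\ge m^{-O(1)}$ and a function $D$ of the last joint action with the following property. In every $\epsilon_1$-local optimum, the law of contexts and observations is within $\delta/100$ of the ideal one, and in the ideal process $\mathbb P(E,D\ne X)\le\delta/100$.*

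*In the remote case, the ideal process has an additional initial phase, and $E$ is intersected with an independent public event of probability $m^{-O(1)}$. We redefine $E^*$ and $\delta$ accordingly, which preserves (9).*

*Proof in the direct case.* Take $\eta\ll\delta$. If $s_0$ has several contexts, we are in (A). Choose $L=O(\log(m/\eta))$ so that $z_*$ occurs in every block except with probability $\eta$. If $s_0$ has one context, this is automatic, and we take $L=1$ unless the table specifies $L$. Since $s_0$ is hidden, $E$ implies that the path is good, outside an event of probability $\eta$.

For each marked step, let $O(\log(m/\eta))$ new agents record their observations using Proposition 5.1. These observations are independent given the context. By Hoeffding's inequality, their empirical law determines $X_j$ except with probability $\eta/m$. Let $D$ apply these tests to the final fields. Then $\mathbb P(E,D\ne X)\le3\eta$.

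*Proof in the remote case.* Here the hidden states provide no private noise. We first give one new agent, the *carrier*, a private index $J\in[m]$. We then make her carry $(J,X_J)$ to the end.

*Phase 1.* Let $z^\circ=(s^\circ,c^\circ)$ be any noisy context. Apply Proposition 5.1 with base state $s^\circ$, $z_*=z^\circ$, $L=1$, $\tau=\delta_{s^\circ}$ and $\lceil\log_2m\rceil$ blocks. The carrier records all marked observations. Include in $E$ the event that all public signals of this phase equal $c^\circ$. That event has probability $m^{-O(1)}$ and makes the path good.

Let $J$ be a function of her final fields that maps the possible observation strings of $z^\circ$ onto $[m]$. If she records correctly, each value has conditional probability $m^{-O(1)}$.

*Phase 2.* This phase consists of the $m$ marked steps of Step 1, with state law $\tau$ from the table and no listening steps. The carrier's *memory* $u$ lies in $([m]\times\{0,1\})\cup\{\text{lost}\}$ and starts at $(J,0)$. It is updated as follows.

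- An unambiguous observation makes it permanently lost.
- Otherwise, at step $J$, its bit is set to indicate whether she saw an observation of $z_1$.

Identify the memories with equally spaced points of $[0,1]$, and choose $\eta\gg\theta'\gg\kappa'$. With memory $u$, the next state has law
$$\rho^u=\rho\cdot\big(1+\kappa'u(\phi-\mathbb E_\rho\phi)\big),\qquad \rho=(1-\theta')\tau+\theta'\,\mathrm{Unif}(\mathcal S).$$
Let $B(u,o)$ be the posterior obtained from $\rho^u$ and $o$.

Different observations with the same public part give posteriors at distance $\Omega(\theta'^2)$, as in Appendix B.2. For ambiguous $o$, equation (3) shows that different memories give posteriors at distance $\Omega(\kappa'\theta'^2/m)$. For unambiguous $o$, the posterior is a point mass. Hence $(c,B(u,o))$ determines the updated memory.

The carrier's action is one of these polynomially many pairs $(c',B)$, and the model updates the memory from that action. She earns the score
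$$-\|B-\delta_s\|_2^2-\mathbf 1\{c'\ne c\}.$$
Whenever her action sets the memory to $u$ and another step of this phase follows, we also subtract the expected score of a truthful report under $\rho^u$. This includes the last step of phase 1.

The subtraction cancels the value of truthful continuation exactly. Truthful reporting is therefore $m^{-O(1)}$-dominant, and it makes the expected net reward of phase 2 zero for every $J$.

*Reporters.* Add $m$ more agents. At the last step, reporter $j$ names a bit $D_j$. She earns $\beta_1$ if the carrier's final memory is $(j,D_j)$. Choose $\beta_1$ much smaller than both the carrier's dominance margin and the $\epsilon_0$ of phase 1, and take $\epsilon_1\ll\beta_1$.

By Lemma B.1, we may script the carrier in phase 2. The scripted value differs from the value of phase 1 by at most $\beta_1$, so the conclusions of Proposition 5.1 hold for phase 1. The law of contexts and observations is within $O(\eta)$ of the ideal one.

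In the ideal process, any agent sees an observation of $z_1$ at step $j$ exactly when $X_j=1$. In (E), this uses the definition of the remote case. Reporter $j$ can therefore deviate to reporting $X_j$, which shows that
$$\mathbb P(\text{memory not lost},\ J=j,\ D_j\ne X_j)=O(\eta).\tag{10}$$

Fix a context path compatible with $E$. In (A) and (B), the memory is never lost, since each context has a single, ambiguous observation. In (E), every context that can emit $o_0$ emits only $o_0$, which is ambiguous. At each of the other $k$ steps, the carrier's observation is ambiguous with constant probability.

A correctly recording carrier thus has $J=j$ and keeps her memory with probability at least some $\delta_1\ge m^{-O(1)}$ that does not depend on $\eta$. Given the contexts, this event is independent of the reporters and the predictor. By (10),
$$\mathbb P(E,D\ne X)=O(m\eta/\delta_1).$$
Taking $\eta\ll\delta\delta_1$ proves the lemma. $\square$

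**Step 3: The unknown function.** Take $f:\mathcal D\to\{\pm1\}$, extended by zero outside $\mathcal D$. Give the predictor a final field $y\in\{\pm1\}$. Append one transition, which leads to $s_0$ with probability $(1+yf(D))/2$ and otherwise to another fixed state. Pay $\beta$ for reaching $s_0$, where $\epsilon\ll\beta\ll\min\{\epsilon_1,\delta\}$. Only this transition depends on $f$.

An $\epsilon$-local optimum of this model is an $\epsilon_1$-local optimum of the model in Lemma B.3. The predictor can replace $y$ by $f(\hat X)$ on $E$ without affecting anything earlier. Define, in the ideal process,
$$\mathrm{err}(f)=\mathbb P(E^*,\ y\ne f(X)).$$
By Lemma B.3, her deviation gains at least $\beta(\mathrm{err}(f)-4\delta/100)$. Every $\epsilon$-local optimum therefore has $\mathrm{err}(f)\le\delta/10$.

Now draw $f$ uniformly at random. After each episode, give the learner the states and the value $f(D)$. After at most $M/2$ episodes, (9) shows that the unrevealed strings carry at least half of the probability of $E^*$.

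Let $f'$ be obtained from $f$ by negating all unrevealed values. The functions $f$ and $f'$ are equally likely given the transcript, and any output policy satisfies
$$\mathrm{err}(f)+\mathrm{err}(f')\ge\delta/2.$$
The policy is thus an $\epsilon$-local optimum for at most one of them. The learner succeeds with probability at most $1/2$.

Finally, $n,A,H$ and $1/\epsilon$ are at most $m^C$ for a constant $C$. Taking $m=\lfloor N^{1/C}\rfloor$ gives $K(N)>M/2$, and (9) proves both bounds. $\square$
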